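\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\tr{{\rm tr\,}}
\def\MSEM{{\rm MSEM}}
\def\PRIAL{{\rm PRIAL}}
\def\Nc{{\cal N}}
\def\Fc{{\cal F}}
\def\Hc{{\cal H}}
\def\Wc{{\cal W}}
\def\Ec{{\cal E}}
\def\Xc{{\cal X}}
\def\Rc{{\cal R}}
\def\si{\sigma}
\def\la{\lambda}
\def\ga{\gamma}
\def\ep{\varepsilon}
\def\thh{\widehat\theta}
\def\pf{\noindent{\bf Proof}.\ \ }
\def\qed{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{On the Limits of Improving the Mean Squared Error Matrix in a Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a predictor can gain in the multivariate Fay-Herriot model if its mean squared error matrix must never exceed that of the direct estimator, whatever the covariance matrix of the random effects. The dimension $k$ grows in proportion to the number $m$ of areas, the covariates are common to all characteristics, and the sampling covariance matrices are finitely many multiples of the identity. The gain is the reduction in trace, in the worst case over covariance matrices with a given limiting spectrum.

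For unequal sampling variances and a covariance matrix that is scalar up to low rank, we find for each area an explicit critical dimension, up to which the gain of the Bayes predictor can be kept and beyond which it cannot. For the most precise areas it is smaller than $m$. For equal sampling variances, we determine the best gain for every compactly supported limiting spectrum. The gain of optimal nonlinear shrinkage can be kept for all these spectra if $\lim k/m\le0.17$. It cannot be kept for some of them if $\lim k/m\ge0.53$, nor for any nondegenerate one if $\lim k/m\ge1$.
\end{abstract}

\section{Introduction}

Model-based small area estimators are used because they are expected to be more accurate than direct survey estimates. When $k$ characteristics are published for each of $m$ areas, users also form totals and contrasts from them. The accuracy of all these quantities is described by the mean squared error matrix (MSEM). No linear combination is harmed precisely when the MSEM is below the sampling covariance matrix in the L\"owner order. We call a predictor {\it safe} if this holds for all values of the parameters.

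\medskip
Ito and Kubokawa (2018) treated the multivariate model of Fay (1987) with a fully unknown covariance matrix $\Psi$ of the random effects, and derived the second-order theory for the MSEM of the empirical best linear unbiased predictor (EBLUP). Their simulations showed two difficulties. The improvement can deteriorate as $k$ grows, and areas with small sampling variances suffer when other areas are noisy. They also asked whether estimators of a precision matrix, in the tradition of Efron and Morris (1976), lead to better predictors.

\medskip
For equal sampling variances, several results are available from the estimation of a normal mean matrix. Abu-Shanab, Kent and Strawderman (2012) showed that columnwise James-Stein estimators dominate under the matrix loss when the shrinkage constant is of order $1/k$. Matsuda and Strawderman (2022) proved such dominance for the estimator of Efron and Morris (1972) when $m>k+1$, and Matsuda (2023) gave the matrix risk of orthogonally invariant estimators. Under the trace loss, Yuasa and Kubokawa (2020) obtained minimax ridge-type estimators in high dimension. The asymptotically optimal rule for that loss is nonlinear shrinkage of the precision matrix; see Ledoit and P\'ech\'e (2011), Ledoit and Wolf (2018) and, for an empirical Bayes application, Chakraborty and Xue (2026). These papers do not determine whether the optimal gain in trace is compatible with dominance in MSEM.

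\medskip
In this paper, we bound the gain of all safe predictors when $k$ and $m$ grow proportionally. We assume common covariates and finitely many groups of areas with scalar sampling covariance matrices, as in the simulations of Ito and Kubokawa (2018). The gain is evaluated in the worst case over matrices $\Psi$ with a given limiting spectrum. There are two main results.

The first concerns unequal sampling variances. Let $\Psi$ be $\tau I_k$ up to low rank, and let $\si_{(i)}$ be $\tau$ plus the sampling variance of area $i$. A safe predictor for area $a$ can keep the whole gain of the Bayes predictor if and only if $k$ is asymptotically at most
\begin{equation}
k_a^*=\inf_{t>0}\sum_{i=1}^m\frac{\si_{(a)}(\si_{(a)}+t)}{\si_{(i)}(\si_{(i)}+t)}.
\label{eqn:crit}
\end{equation}
For the most precise areas, $k_a^*=\sum_i(\si_{(a)}/\si_{(i)})^2<m$, and the obstacle is a common factor that is only just detectable.

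The second concerns equal sampling variances and any compactly supported limiting spectrum. We show that the best gain of a safe predictor is the value of an explicit concave program. It follows that safety can have a positive price already at $k=0.53m$. Thus the condition $m>k+1$, which makes the Efron-Morris estimator safe, does not allow the full benefit of precision matrix shrinkage.

\medskip
Section \ref{sec:set} formulates the problem. Section \ref{sec:con} turns an asymptotic inequality for a single direction into a predictor that is exactly safe for every $\Psi$. The two main results are proved in Sections \ref{sec:het} and \ref{sec:gen}, and Section \ref{sec:num} evaluates (\ref{eqn:crit}) for the sampling variances used by Ito and Kubokawa (2018).

\medskip
Two remarks on scope are in order. As usual in small area estimation, the MSEM averages over the random effects. Safety is therefore a matrix version of the ensemble minimaxity of Brown, Nie and Xie (2011), and not a statement conditional on the area means. Also, our predictors serve to show what is attainable, and their tuning constants are not explicit.

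\section{Safe Prediction}
\label{sec:set}

For $i=1,\ldots,m$, let
$$
y_i=\theta_i+\ep_i,\quad \theta_i=X_i\beta+v_i,\quad v_i\sim\Nc_k(0,\Psi),\quad \ep_i\sim\Nc_k(0,D_i),
$$
where all $v_i$ and $\ep_i$ are independent, the $D_i$ are known, and $\beta$ and $\Psi>0$ are unknown. Limits are taken as $k\to\infty$. The following conditions are assumed throughout.

\medskip
(H1)\ $X_i=I_k\otimes x_i^\top$, where the dimension of $x_i$ is fixed.

(H2)\ The areas form a fixed number of groups $G_1,\ldots,G_J$ of sizes $m_j$, with $m_j/k\to c_j\in(0,\infty)$. For $i\in G_j$, $D_i=d_jI_k$ with a fixed $d_j>0$.

(H3)\ The target area $a$ is in $G_1$, and its leverage $h_a$ in the regression on $x_i$ within $G_1$ tends to zero.

\medskip
The groups are not ordered, and we write $d=d_1$. Let $\MSEM=E[(\thh_a-\theta_a)(\thh_a-\theta_a)^\top]$. The predictor $\thh_a$ is safe if $\MSEM\le dI_k$ for all $\beta$ and $\Psi$. Its gain is the relative improvement in average loss, written as a fraction:
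$$
\PRIAL=1-\tr(\MSEM)/(kd).
$$
We write $\Psi\Rightarrow H$ if the empirical distribution of the eigenvalues of $\Psi$ converges weakly to $H$. The limit $H$ always has compact support in $[0,\infty)$, but $o(k)$ eigenvalues may be arbitrarily large. The quantity to be determined is
$$
\Rc(H)=\sup\ \inf\ \liminf_{k\to\infty}\PRIAL,
$$
where the supremum is over sequences of safe predictors and the infimum is over sequences $(\beta,\Psi)$ with $\Psi\Rightarrow H$. The Bayes predictor, which uses the true parameters, has limiting gain $\int d(\psi+d)^{-1}H(d\psi)$.

\medskip
For the impossibility results, put $\beta=0$ and $\Sigma=\Psi+dI_k$, and write an arbitrary predictor as $\thh_a=y_a-dg_a$. Since $E[\theta_a\mid y_1,\ldots,y_m]=y_a-d\Sigma^{-1}y_a$, we have
$$
\MSEM=dI_k-d^2\Sigma^{-1}+d^2E[(g_a-\Sigma^{-1}y_a)(g_a-\Sigma^{-1}y_a)^\top].
$$
For $i\in G_1$, define $g_i$ by interchanging $y_i$ and $y_a$ in $g_a$. By exchangeability, a safe predictor satisfies, for every $i\in G_1$,
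\begin{equation}
\begin{split}
&E[(g_i-\Sigma^{-1}y_i)(g_i-\Sigma^{-1}y_i)^\top]\le\Sigma^{-1},\\
&\PRIAL=(d/k)\{\tr\Sigma^{-1}-E|g_i-\Sigma^{-1}y_i|^2\}.
\end{split}
\label{eqn:basic}
\end{equation}

For the constructions, let $Y_j$ have rows $y_i^\top$, $i\in G_j$. Let the $n_j$ columns of $K_j$ be an orthonormal basis of the residual space of the regression within $G_j$, so that $n_j/k\to c_j$. Stack the matrices $K_j^\top Y_j$ into $Z$, and put $S=ZZ^\top/k$. Let $P_j$ be the projection on the $j$-th block of rows, and $P=P_1$. Let $\nu$ be the row of $K_1$ for area $a$, written as a column and padded with zeros. Then $|\nu|^2=1-h_a$. We use predictors
\begin{equation}
\thh_a=y_a-d\,Z^\top F(S)^\top\nu,
\label{eqn:pred}
\end{equation}
where $F(OSO^\top)=OF(S)O^\top$ for all block diagonal orthogonal matrices $O$.

Fix an orthonormal eigenbasis of $\Psi$. For a member $u$ with eigenvalue $\psi$, put $z=Zu$ and $\si=\psi+d$. Then $S=A+zz^\top/k$, where $z\sim\Nc(0,\sum_j(\psi+d_j)P_j)$ is independent of $A$. Define
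$$
U(F)=n_1^{-1}\{2z^\top PFz-\si|PFz|^2\},
$$
which is concave in $F$.

\begin{lem}
\label{lem:msem}
If {\rm (\ref{eqn:pred})} has finite second moments, its MSEM is diagonal in the eigenbasis of $\Psi$. The entry for $u$ is $d-(1-h_a)d^2\si^{-1}E[U(F)]$.
\end{lem}

\pf We have $E[u^\top\ep_a\mid Z]=d\nu^\top z/\si$ and $u^\top(\thh_a-\theta_a)=u^\top\ep_a-d\nu^\top Fz$. Changing the sign of $z$ leaves $S$ unchanged, so the off-diagonal entries vanish. The diagonal entry is $d-d^2E[2z^\top\nu\nu^\top Fz/\si-z^\top F^\top\nu\nu^\top Fz]$. Averaging over rotations of the first block replaces $\nu\nu^\top$ by $(1-h_a)P/n_1$.\qed

\section{Construction of Exactly Safe Predictors}
\label{sec:con}

Let $T=(I+S)^{-1}$. A {\it word} is a finite product of factors $T,P_1,\ldots,P_J$, and a {\it polynomial} is a real linear combination of words. Let $\Fc$ be the class of rules $F=\Pi T$, where $\Pi$ is a limit of polynomials in operator norm, uniformly in $S\ge0$ and in the block sizes. This linear space contains
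\begin{equation}
\Omega^{-1/2}\phi(\Omega^{1/2}S\Omega^{1/2})\Omega^{1/2}
\label{eqn:member}
\end{equation}
whenever $\Omega=\sum_j\omega_jP_j>0$, $\phi$ is continuous on $[0,\infty)$, and $x\phi(x)$ converges as $x\to\infty$. Indeed, after rescaling we may assume $\Omega\ge I$. Then $(\Omega^{-1}+S)^{-1}=\sum_{r\ge0}\{T(I-\Omega^{-1})\}^rT$, and $(1+x)\phi(x)$ is a uniform limit of polynomials in $(1+x)^{-1}$.

\begin{lem}
\label{lem:trace}
If $\Psi\Rightarrow H$, then for each word $w$, $k^{-1}\tr w$ converges in probability to a number $t_H(w)$ that does not depend on the sequence. On the distributions supported in a fixed interval $[0,\bar\psi]$, the map $H\mapsto t_H$ is continuous and one-to-one.
\end{lem}

\pf Reducing the $o(k)$ eigenvalues above $\bar\psi+1$ changes each word by a matrix of rank $o(k)$ and norm at most $2$. Thus we may take $\Psi$ bounded and diagonal. Then $Z=\sum_jP_j\Xi(\Psi+d_jI)^{1/2}$ for a standard normal matrix $\Xi$, and $\|S\|$ is bounded with probability tending to one.

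Gaussian matrices are asymptotically free from bounded deterministic matrices with a limiting joint distribution (Anderson, Guionnet and Zeitouni, 2010, Section 5.4). Hence the normalized traces of products of $S$ and the $P_j$ converge to limits that are continuous in $H$. Approximating $T$ by polynomials in $S$ gives convergence and continuity. Conversely, $t_H$ determines the limits of $k^{-1}\tr(PSP)^r$, and these determine the moments of $H$ successively.\qed

The next lemma shows that finitely many observable traces control $U(F)$ in every direction, however large the eigenvalue $\psi$ may be.

\begin{lem}
\label{lem:cert}
Let $F=\Pi T$ for a polynomial $\Pi$, and fix $H$. There is a bounded continuous function $\ell_{F,H}$ on $[0,\infty)$ with the following property. For each $\eta>0$, there are a finite set $\Wc$ of words and $\delta>0$ such that the event
$$
\Ec=\{|k^{-1}\tr w-t_H(w)|\le\delta\ \text{for all}\ w\in\Wc\}
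$$
satisfies $E[1_\Ec(|U(F)-1+\ell_{F,H}(\psi)|-\eta)_+\mid A]\to0$, uniformly in $A\ge0$ and $\psi\ge0$.
\end{lem}

\pf Put $\tilde z=z/\sqrt{k\si}$, $T_A=(I+A)^{-1}$ and $b=\tilde z^\top T_A\tilde z$. Then
$$
T=T_A-\frac{T_A\tilde z\tilde z^\top T_A}{\si^{-1}+b},\qquad
v:=\si T\tilde z=\frac{T_A\tilde z}{\si^{-1}+b},\qquad |v|^2\le\frac1b,
$$
and
\begin{equation}
U(F)=(k/n_1)\{2\tilde z^\top P\Pi v-|P\Pi v|^2\}.
\label{eqn:U}
\end{equation}
Thus $n_1U(F)/k$ is a fixed polynomial in $(\si^{-1}+b)^{-1}$ and finitely many forms $\tilde z^\top w_A\tilde z$, where $w_A$ is a word with $T_A$ in place of $T$. Given $A$, such a form has variance $O(k^{-1})$ and mean
$$
\sum_j\frac{\psi+d_j}{\psi+d}\,k^{-1}\tr(w_AP_j).
$$
The coefficients here are bounded above and away from zero. Define $1-\ell_{F,H}(\psi)$ by replacing $k/n_1$ with $1/c_1$ and each form with this sum, with $t_H(wP_j)$ in place of the normalized trace. Since $t_H(T)>0$, the value assigned to $b$ is bounded away from zero uniformly in $\psi$.

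Let $\Wc$ contain $T$ and all the words $wP_j$ that occur. As $T-T_A$ has rank one, $\tr(wP_j)-\tr(w_AP_j)=O(1)$. Take $\delta\le t_H(T)/2$ small. By uniform continuity and Chebyshev's inequality, $|U(F)-1+\ell_{F,H}(\psi)|\le\eta$ on $\Ec$, apart from an event of conditional probability $O(k^{-1})$.

If $\Ec$ is possible for the given $A$, then $\tr T_A\ge kt_H(T)/2$, because $T_A\ge T$. A fixed proportion of the eigenvalues of $T_A$ is then bounded away from zero, so $E[b^{-2}\mid A]=O(1)$. By (\ref{eqn:U}), $E[U(F)^2\mid A]=O(1)$. The Cauchy-Schwarz inequality completes the proof.\qed

By (\ref{eqn:U}), the functions $\ell_{F,H}$ converge uniformly in $\psi$ when the polynomials $\Pi$ converge in norm. This defines $\ell_{F,H}$ for all $F\in\Fc$. Moreover, if $\Psi\Rightarrow H$ and the eigenvalue $\psi$ is fixed, then
\begin{equation}
|P(\si F-I)z|^2/|Pz|^2\ \to\ \ell_{F,H}(\psi)\quad\text{in probability}.
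\label{eqn:ell}
\end{equation}

To absorb small errors we use a ridge rule. Let $S_{11}$ and $A_{11}$ be the first diagonal blocks of $S$ and $A$. Let $p=\lceil n_1/2\rceil$, and let $\la_p(\cdot)$ denote the $p$-th largest eigenvalue.

\begin{lem}
\label{lem:ridge}
Let $F_0$ be $b_0[S_{11}+\{1+\la_p(S_{11})\}I]^{-1}$ on the first block and zero elsewhere. There are constants $b_0,b_1>0$ such that, for large $k$ and all $A$ and $\psi$,
$$
E[U(F_0)\mid A]\ge\frac{b_1\si}{\si+1+\la_p(A_{11})}.
$$
\end{lem}

\pf Let $y$ be the first block of $z/\sqrt k$, and put $\kappa=1+\la_p(S_{11})$ and $\kappa_0=1+\la_p(A_{11})$. Then $\kappa_0\le\kappa\le\kappa_0+|y|^2$. Let $Q$ project on the eigenvectors of $A_{11}$ numbered $p,\ldots,n_1$. We have $q:=y^\top(A_{11}+\kappa I)^{-1}y\ge|Qy|^2/(2\kappa)$. For $R=(S_{11}+\kappa I)^{-1}$, the Sherman-Morrison formula gives
$$
y^\top Ry=\frac q{1+q}\ge\frac{|Qy|^2}{2\kappa_0+3|y|^2},\qquad
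|Ry|^2\le\frac{q}{\kappa(1+q)^2}\le\frac2{2\kappa_0+|Qy|^2}.
$$
Given $A$, $k|y|^2/\si$ and $k|Qy|^2/\si$ are chi-squared with $n_1$ and at least $n_1/2$ degrees of freedom. Hence $E[y^\top Ry\mid A]$ is bounded below, and $\si E[|Ry|^2\mid A]$ is bounded above, by positive constants times $\si/(\si+\kappa_0)$. Since $U(F_0)=(k/n_1)(2b_0y^\top Ry-b_0^2\si|Ry|^2)$, it suffices to take $b_0$ small.\qed

\begin{thm}
\label{thm:transfer}
Assume {\rm (H1)-(H3)}. Let $\Hc$ be a weakly compact set of distributions on $[0,\bar\psi]$, and let $V$ be upper semicontinuous on $\Hc$. Suppose that for every $H\in\Hc$ and $\eta>0$ some $F\in\Fc$ satisfies
\begin{equation}
\sup_{\psi\ge0}\ell_{F,H}(\psi)\le1+\eta,\qquad
\int\frac{d\{1-\ell_{F,H}(\psi)\}}{\psi+d}H(d\psi)\ge V(H)-\eta.
\label{eqn:hyp}
\end{equation}
Then for every $\epsilon>0$ there is one sequence of safe predictors such that $\liminf\PRIAL\ge V(H)-\epsilon$ whenever $\Psi\Rightarrow H\in\Hc$.
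\end{thm}

\pf As in Lemma \ref{lem:trace}, there is $K$ such that $\Pr\{\la_p(S_{11})\le K\}\to1$ whenever $\Psi\Rightarrow H\in\Hc$. Put $b_2=\min\{1,b_1d/(d+1+K)\}$, and let $\epsilon<1$ and $\eta=\epsilon b_2/4$.

For each $H\in\Hc$, choose $F_H$ satisfying (\ref{eqn:hyp}). By uniform approximation, we may take its $\Pi$ to be a polynomial. Choose $\Wc_H$ and $\delta_H$ from Lemma \ref{lem:cert}. By Lemma \ref{lem:trace} and compactness, $H\mapsto t_H$ is a homeomorphism of $\Hc$ onto its image. We can therefore enlarge $\Wc_H$ and decrease $\delta_H$ so that
\begin{equation}
\int\frac{d\{1-\ell_{F_H,H}(\psi)\}}{\psi+d}H'(d\psi)\ge V(H')-3\eta
\label{eqn:near}
\end{equation}
for all $H'\in\Hc$ with $|t_{H'}-t_H|\le2\delta_H$ on $\Wc_H$. Finitely many of the neighborhoods $\{H':|t_{H'}-t_H|<\delta_H\text{ on }\Wc_H\}$ cover $\Hc$. Let $H_1,\ldots,H_N$ be their centers and $\Ec_1,\ldots,\Ec_N$ the corresponding events.

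If $\la_p(S_{11})\le K$ and some $\Ec_i$ occurs, let $\widehat F=F_{H_i}$ for the first such $i$. Otherwise let $\widehat F=0$. We use (\ref{eqn:pred}) with $F=(1-\epsilon)\widehat F+\epsilon F_0$. By concavity,
$$
U(F)\ge(1-\epsilon)U(\widehat F)+\epsilon U(F_0).
$$
If $\la_p(A_{11})>K$, then $\widehat F=0$ for every $z$, and $E[U(F)\mid A]\ge0$ by Lemma \ref{lem:ridge}. Otherwise, Lemmas \ref{lem:cert} and \ref{lem:ridge} give $E[U(F)\mid A]\ge\epsilon b_2-2\eta-o(1)$, uniformly in $A$ and $\psi$. By Lemma \ref{lem:msem}, the predictor is safe for all $k$ beyond a value that does not depend on $\Psi$. For smaller $k$ we use $y_a$.

Let $\Psi\Rightarrow H'\in\Hc$. With probability tending to one, an index $i$ is selected and (\ref{eqn:near}) holds for $H=H_i$. Averaging Lemma \ref{lem:cert} over the eigenvectors of $\Psi$ yields $\liminf\PRIAL\ge(1-\epsilon)\{V(H')-4\eta\}\ge V(H')-2\epsilon$.\qed

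\section{Critical Dimension under Unequal Sampling Variances}
\label{sec:het}

In this section $H=\delta_\tau$, the point mass at $\tau>0$. This covers $\Psi=\tau I_k$ plus any nonnegative definite matrix of rank $o(k)$, for instance an equicorrelation matrix. Put $\si_j=\tau+d_j$ and
$$
M(t)=\sum_{j=1}^Jc_j\frac{\si_1(\si_1+t)}{\si_j(\si_j+t)},\qquad M_*=\inf_{t>0}M(t).
$$
Then $M_*=\lim k_a^*/k$ for $k_a^*$ in (\ref{eqn:crit}). Let $\xi(t)>t$ be the solution of
\begin{equation}
\xi(\xi-t)\sum_j\frac{c_j}{\si_j(\si_j+t)}=1.
\label{eqn:xi}
\end{equation}
It increases continuously from $\xi(0)$ to infinity, and $\xi(t)/t\to1$ as $t\to\infty$.

\begin{thm}
\label{thm:het}
Under {\rm (H1)-(H3)}, the following statements hold for $\tau>0$.

{\rm (1)}\ Fix $t>0$ and put $\xi=\xi(t)$. For every sequence of safe predictors there are unit vectors $u$ such that, at $\beta=0$ and $\Psi=\tau I_k+\xi uu^\top$,
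$$
\limsup\PRIAL\le\frac d{\si_1}\Big[1-\frac{t\xi}{(\si_1+\xi)^2}\big\{1-\sqrt{M(t)}\big\}_+^2\Big].
$$

{\rm (2)}\ $\Rc(\delta_\tau)\ge(d/\si_1)\{1-(1-\sqrt{M_*})_+^2\}$. For any $\epsilon>0$ and $\bar\psi$, one sequence of safe predictors comes within $\epsilon$ of this value for all $\tau\le\bar\psi$.

{\rm (3)}\ $\Rc(\delta_\tau)$ equals the Bayes gain $d/\si_1$ if and only if $M_*\ge1$.

{\rm (4)}\ If $\si_1\le\sum_jc_j\si_j^{-2}/\sum_jc_j\si_j^{-3}$, then $M_*=\sum_jc_j(\si_1/\si_j)^2$. If $\si_1\ge\sum_jc_j/\sum_jc_j\si_j^{-1}$, then $M_*=\sum_jc_j\si_1/\si_j$ and equality holds in {\rm (2)}.
\end{thm}

The proof uses weighted principal components. The weights below, taken at $s=\xi$, are the optimal weights of Hong, Yang, Fessler and Balzano (2023). The resolvent method for the outlying eigenvalue is standard; see Benaych-Georges and Nadakuditi (2012). We also need the distribution of the eigenvector over the groups.

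Let $\Psi=\tau I_k+\xi uu^\top$ with $\xi\ge-\tau$, and put $x_j=\xi/\si_j$. For $s\in(0,\infty]$, let $\alpha_j=s/(\si_j+s)$, with $\alpha_j=1$ for $s=\infty$, and let $\Omega_s=\sum_j(\alpha_j/\si_j)P_j$. Then
$$
S_s:=\Omega_s^{1/2}S\Omega_s^{1/2}=A_s+ww^\top,\qquad w=\Omega_s^{1/2}Zu/\sqrt k.
$$
Here $A_s$ is a sample covariance matrix with population covariance $\sum_j\alpha_jP_j$, independent of $w$. Define
$$
p_j=\frac{\alpha_j\zeta}{1-\alpha_j\zeta},\qquad \la(\zeta)=\frac{1+\sum_jc_jp_j}{\zeta},\qquad \Delta_j=\la(\zeta)(1-\alpha_j\zeta).
$$
Let $\zeta_+\in(0,1/\max_j\alpha_j)$ solve $\sum_jc_jp_j^2=1$. Note that $\la'(\zeta)=-(1-\sum_jc_jp_j^2)/\zeta^2$. It is known that the largest eigenvalue of $A_s$ converges to $\la(\zeta_+)$ and that
\begin{equation}
k^{-1}\tr[P_j\{\la(\zeta)I-A_s\}^{-1}]\to c_j/\Delta_j,\qquad0<\zeta<\zeta_+,
\label{eqn:de}
\end{equation}
in probability (Silverstein and Choi, 1995; Bai and Silverstein, 1998; Ledoit and P\'ech\'e, 2011). We say that $\xi$ is {\it visible} for $s$ if $\sum_jc_jx_jp_j=1$ has a root $\zeta\in(0,\zeta_+)$. The visible values form an open half-line, on which $\la(\zeta)$ is a continuous and strictly increasing function of $\xi$.

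\begin{lem}
\label{lem:spike}
If $\xi$ is not visible, the largest eigenvalue $\la_1$ of $S_s$ converges to $\la(\zeta_+)$. If $\xi$ is visible, then $\la_1\to\la(\zeta)$. In that case $r=(\la_1I-A_s)^{-1}w$ is a corresponding eigenvector, $w^\top r=1$, and
$$
|P_jw|^2\to c_j\alpha_j(1+x_j),\quad
w^\top P_jr\to\frac{c_j\alpha_j(1+x_j)}{\Delta_j},\quad
|P_jr|^2\to\frac{c_j\alpha_j(1+x_j+B)}{\Delta_j^2},
$$
where $B=\sum_jc_j(1+x_j)p_j^2/(1-\sum_jc_jp_j^2)$. All limits are in probability.
\end{lem}

\pf The covariance matrix of $w$ is $k^{-1}\sum_j\alpha_j(1+x_j)P_j$. By (\ref{eqn:de}),
$$
w^\top\{\la(\zeta)I-A_s\}^{-1}w\to\frac{\sum_jc_j(1+x_j)p_j}{1+\sum_jc_jp_j}.
$$
An eigenvalue of $S_s$ above the spectrum of $A_s$ is a point where this form equals one. This proves all assertions but the last.

Let $\Lambda=\sum_jl_jP_j$ be near $\la(\zeta)I$. Applying (\ref{eqn:de}) to $\Lambda^{-1/2}A_s\Lambda^{-1/2}$ gives
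$$
w^\top(\Lambda-A_s)^{-1}w\to\sum_j\frac{c_j\alpha_j(1+x_j)}{l_j-\alpha_j\omega},\qquad
\frac1\omega+\sum_j\frac{c_j\alpha_j}{l_j-\alpha_j\omega}=1,
$$
where $\omega=\zeta\la(\zeta)$ at $\Lambda=\la(\zeta)I$. The quadratic form is convex in $(l_1,\ldots,l_J)$, so its derivatives also converge, locally uniformly. At $\Lambda=\la_1I$, its derivative in $l_j$ is $-|P_jr|^2$. Implicit differentiation gives $\partial\omega/\partial l_j=-c_j\alpha_j\omega^2\Delta_j^{-2}/(1-\sum_ic_ip_i^2)$. Since $p_j=\alpha_j\omega/\Delta_j$, the last limit follows.\qed

For $s=\xi=\xi(t)$ with $t>0$, take $\zeta=1-t/\xi$. Then $p_j=(\xi-t)/(\si_j+t)$, and (\ref{eqn:xi}) reads $\sum_jc_jx_jp_j=1$. Also $p_j\le\zeta x_j$ and $x_j-p_j=p_j(1+x_j)t/(\xi-t)$. Hence $\xi$ is visible, and
\begin{equation}
1-\sum_jc_jp_j^2\ge\frac t\xi,\qquad B=\frac{\xi-t}t,\qquad
\frac{x_1^2B}{1+x_1+B}=x_1p_1=\frac1{M(t)}.
\label{eqn:match}
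\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm:het}}.\ \
For (1), take $\beta=0$ and $s=\xi$, and let $u$ be uniform on the unit sphere. Let $Y$ be the $m\times k$ data matrix. Lemma \ref{lem:spike} applies with $Y$ in place of $Z$. The posterior density of $u$ is proportional to $\exp(ku^\top Wu/2)$, where $W=Y^\top\Omega_\xi Y/k$. Let $\la_1\ge\cdots\ge\la_k$ and $q_1,\ldots,q_k$ be the eigenvalues and eigenvectors of $W$, and put $u_l=q_l^\top u$. By symmetry, $C=E[uu^\top\mid Y]$ is diagonal in this basis.

We first bound $C$ from below. Fix $l\ge2$, write $(u_1,u_l)=\rho(\cos\varphi,\sin\varphi)$, and put $\kappa=k(\la_1-\la_l)$. Given $Y$ and the other coordinates, $\varphi$ has density proportional to $\exp(-\kappa\rho^2\sin^2\varphi/2)$. Integration by parts gives $E\cos2\varphi=\kappa\rho^2E[\sin^2\varphi\cos^2\varphi]$, so that $E\sin^2\varphi\ge(2+\kappa\rho^2)^{-1}$. Since $\rho^2\ge u_1^2$,
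$$
E[u_l^2\mid Y]\ge E[(\kappa+2u_1^{-2})^{-1}\mid Y].
$$
By Lemma \ref{lem:spike}, $u_1^2=1/(\la_1|r|^2)$ has a positive limit in probability. By interlacing, $\la_1-\la_2$ stays away from zero. Therefore
\begin{equation}
kC\ge\{1-o_p(1)\}R,\qquad R=\sum_{l\ge2}\frac{q_lq_l^\top}{\la_1-\la_l}.
\label{eqn:post}
\end{equation}

For families of vectors indexed by $G_1$, write $\langle e,e'\rangle=(m_1k\si_1)^{-1}\sum_{i\in G_1}e_i^\top e_i'$. For $n=1,2$, we have $\langle y,R^ny\rangle=(m_1\alpha_1)^{-1}\tr\{P\phi_n(S_\xi)\}$, where $\phi_n(x)=x/(\la_1-x)^n$ for $x\le\la_2$ and $\phi_n(\la_1)=0$. By polynomial approximation, a perturbation of rank one does not affect the limit of this trace. Thus (\ref{eqn:de}) and its derivative yield
$$
\langle y,Ry\rangle\to\rho_1:=\frac{p_1}{\alpha_1},\qquad
\langle y,R^2y\rangle\to\rho_2:=\frac{\rho_1^2}{1-\sum_jc_jp_j^2}.
$$

Put $e_i=\si_1g_i-y_i$ and $e_i'=e_i+\alpha_1y_i$. The inequality (\ref{eqn:basic}) in the direction $u$ says that $E(u^\top e_i')^2\le\si_1/(1+x_1)$. Hence $E\langle e',kCe'\rangle\le(1+x_1)^{-1}$. By the Cauchy-Schwarz inequality,
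$$
\alpha_1\langle y,Ry\rangle=\langle y,Re'\rangle-\langle y,Re\rangle
\le\langle y,Ry\rangle^{1/2}\langle e',Re'\rangle^{1/2}+\langle y,R^2y\rangle^{1/2}\langle e,e\rangle^{1/2}.
$$
Take expectations on an event of probability tending to one on which the errors in (\ref{eqn:post}) and in the two limits are uniformly small. We get
$$
\alpha_1\rho_1\le\{\rho_1/(1+x_1)\}^{1/2}+\{\rho_2\liminf E\langle e,e\rangle\}^{1/2}.
$$
By (\ref{eqn:match}), $(1+x_1)\alpha_1^2\rho_1=1/M(t)$ and $\rho_1^2/\rho_2\ge t/\xi$. It follows that
$$
\liminf E\langle e,e\rangle\ge\alpha_1^2(t/\xi)\big\{1-\sqrt{M(t)}\big\}_+^2.
$$
Finally, $g_i-\Sigma^{-1}y_i$ differs from $e_i/\si_1$ by a vector with bounded second moment. By (\ref{eqn:basic}), the average of PRIAL over $u$ is $(d/\si_1)(1-E\langle e,e\rangle)+o(1)$. Some $u$ does no better than the average, which proves (1).

\medskip
For (2), we verify (\ref{eqn:hyp}) by means of (\ref{eqn:ell}), with $\psi=\tau+\xi$. Put $f=\min(1,\sqrt{M_*})$ and $b=f(1+x_1)-1$, so that $-1\le b\le fx_1$. For the constant rule $F=(f/\si_1)I$, the ratio in (\ref{eqn:ell}) is $b^2$. This is at most one for $-\tau\le\xi\le\xi(0)$, because $\xi(0)^2/\si_1^2=1/M(0)$.

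When $\xi$ is visible for $s$, add $\chi/\si_1$ to the rule at the largest eigenvalue of $S_s$, in the manner of (\ref{eqn:member}). The ratio becomes
$$
\big|bPw+(1+x_1)\chi Pr/|r|^2\big|^2\big/|Pw|^2.
$$
Choose $\chi=\chi_s(\xi):=-b\varrho/(1+x_1)$, where $\varrho=\lim|r|^2w^\top Pr/|Pr|^2$. By Lemma \ref{lem:spike}, the ratio converges to
$$
\ell_s(\xi)=b^2B/(1+x_1+B),
$$
which is continuous in $\xi$. For $s=\xi=\xi(t)$, (\ref{eqn:match}) gives $\ell_s(\xi)\le\max\{1,f^2/M(t)\}=1$.

For $s=\infty$, put $\bar c=\sum_jc_j$ and $\bar x=\sum_jc_jx_j=x_1M(\infty)$. For large $\xi$ we have $p_j=1/\bar x$, $\Delta_j=\bar c+\bar x$ and $B=(\bar c+\bar x)/(\bar x^2-\bar c)$. Hence $\ell_\infty(\xi)\to f^2/M(\infty)\le1$ as $\xi\to\infty$. Moreover, $\la(\zeta)/\bar x\to1$ and $\varrho=1+O(\xi^{-2})$, so that
\begin{equation}
\la(\zeta)\{f+\chi_\infty(\xi)\}=\la(\zeta)\Big\{f(1-\varrho)+\frac{\varrho}{1+x_1}\Big\}\to M(\infty).
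\label{eqn:tail}
\end{equation}

By compactness, $[-\tau,\infty]$ is covered by finitely many relatively open intervals of the following two kinds. One is a bounded interval $I_0$ on which $b^2\le1+\eta$. The others are intervals $I_s$ on which $\xi$ is visible for $s$ and $\ell_s\le1+\eta$, with $I_s$ bounded for $s<\infty$. Let $\{\pi_s\}$ be a continuous partition of unity subordinate to this cover. For $s\ne0$, define $\phi_s(\la(\zeta))=\pi_s(\xi)\chi_s(\xi)$ for visible $\xi$, and $\phi_s=0$ on $[0,\la(\zeta_+)]$. Set
$$
F=\si_1^{-1}\Big\{fI+\sum_{s\ne0}\Omega_s^{-1/2}\phi_s(S_s)\Omega_s^{1/2}\Big\}.
$$
Then $F\in\Fc$, by (\ref{eqn:member}) and (\ref{eqn:tail}). Each $\phi_s$ vanishes near $[0,\la(\zeta_+)]$, so asymptotically it acts only on the largest eigenvalue. For fixed $\xi$, the vector $P(\si F-I)z/|Pz|$ is therefore, up to $o_p(1)$, the average of the corresponding vectors above with weights $\pi_s(\xi)$. Convexity gives $\ell_{F,\delta_\tau}\le1+\eta$. Since $\xi=0$ is never visible, $\ell_{F,\delta_\tau}(\tau)=(1-f)^2$. The argument is valid also for $\tau=0$, and $M_*$ is continuous in $\tau$. Theorem \ref{thm:transfer} with $\Hc=\{\delta_\tau:0\le\tau\le\bar\psi\}$ proves (2).

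\medskip
Statement (3) follows from (1) and (2). For (4), put $v=1/(\si_1+t)\in[0,1/\si_1]$. Then $M=\sum_jc_j(\si_1/\si_j)\{1+(\si_j-\si_1)v\}^{-1}$ is convex in $v$. The two conditions say, respectively, that its derivative is nonpositive at $v=1/\si_1$ and nonnegative at $v=0$. In the latter case, letting $t\to\infty$ in (1) gives equality in (2).\qed

Since $M(t)$ increases with the variance of the target area, the most precise group is the first to lose the Bayes gain. All groups can keep it if and only if $\sum_jc_j(\min_i\si_i/\si_j)^2\ge1$. When $M_*<1$ and $\si_1$ is below the harmonic mean in (4), Theorem \ref{thm:het} shows that the loss is positive but does not give its exact value.

\section{Best Improvement for a General Covariance Matrix}
\label{sec:gen}

We now let $H$ be arbitrary and assume equal sampling variances, that is, $J=1$. Put $\ga=\lim k/m$. In integrals with respect to $H$, $\si$ stands for $\psi+d$.

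We recall the following facts from Silverstein (1995) and Silverstein and Choi (1995). If $\Psi\Rightarrow H$, the eigenvalue distribution of $\ga S$ converges to a compactly supported law $\mu$. For ${\rm Im}\,\zeta>0$, its Stieltjes transform $s(\zeta)=\int(x-\zeta)^{-1}\mu(dx)$ is the unique solution in the upper half-plane of
\begin{equation}
\zeta=-\frac1s+\ga\int\frac{\si}{1+\si s}\,dH.
\label{eqn:mp}
\end{equation}
It extends continuously to real $x>0$, and $\mu$ has density ${\rm Im}\,s(x)/\pi$ there.

Let $\Xc=\{x>0:{\rm Im}\,s(x)>0\}$. For measurable $f:\Xc\to[0,1/d]$, define
$$
p_\si(x)=\frac{{\rm Im}\,s(x)}{\pi|1+\si s(x)|^2},\qquad
L_f(\si)=\int_\Xc\{\si f(x)-1\}^2p_\si(x)\,dx,
$$
and $\Gamma_H(f)=\int(d/\si)\{1-L_f(\si)\}\,dH$. Consider the concave program
\begin{equation}
V(H)=\max\{\Gamma_H(f):\ L_f(\si)\le1\ \text{for all}\ \si\ge d\}.
\label{eqn:V}
\end{equation}
The constraints range over all $\si\ge d$, including values far from the support of $H$.

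\begin{thm}
\label{thm:gen}
Assume {\rm (H1)-(H3)} with $J=1$. Then $\Rc(H)=V(H)$ for every compactly supported $H$. For any $\epsilon>0$ and $\bar\psi$, one sequence of safe predictors comes within $\epsilon$ of $V(H)$ for all $H$ supported in $[0,\bar\psi]$.
\end{thm}

Let $\mu_\si$ be the probability measure with Stieltjes transform $s/(1+\si s)$. The Sherman-Morrison formula shows that, for bounded continuous $\phi$,
\begin{equation}
z^\top\phi(\ga S)z/(n_1\si)\to\int\phi\,d\mu_\si\quad\text{in}\ L^1.
\label{eqn:spec}
\end{equation}
The absolutely continuous part of $\mu_\si$ is $p_\si(x)dx$ on $\Xc$. There is no atom at zero, because the transform is bounded on the negative axis. The singular part is carried by $\{x>0:1+\si s(x)=0\}$, as in the theory of rank-one perturbations (Donoghue, 1965). Multiplying (\ref{eqn:mp}) by $s$ gives
\begin{equation}
\ga\int\si\mu_\si(dx)\,dH=x\mu(dx).
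\label{eqn:avg}
\end{equation}
In particular, $\mu_\si$ is absolutely continuous for $H$-almost all $\si$.

\begin{lem}
\label{lem:usc}
Let $H_r\to H$ weakly, and let $L^{(r)}$ be defined from $H_r$. Suppose that for each $\si$ in a dense subset of $[d,\infty)$ we have $L^{(r)}_{f_r}(\si)\le1$ for all large $r$. Then $\limsup\Gamma_{H_r}(f_r)\le V(H)$. Moreover, the maximum in {\rm (\ref{eqn:V})} is attained, and $V$ is upper semicontinuous.
\end{lem}

\pf The right side of (\ref{eqn:mp}) for $H_r$ converges to that for $H$, locally uniformly in ${\rm Im}\,s>0$. Let $x_r\to x\in\Xc$. By Hurwitz's theorem, the equation for $H_r$ at $\zeta=x_r$ has a root tending to $s(x)$. By the open mapping theorem and uniqueness for ${\rm Im}\,\zeta>0$, this root is $s_r(x_r)$. Hence $p_\si^{(r)}(x)\to p_\si(x)$ locally uniformly on $\Xc\times[d,\infty)$.

Extend $f_r$ by zero, and pass to a subsequence that realizes the upper limit and has a weak$^*$ limit $f$ in $L^\infty(dx)$. For continuous $\phi$ with compact support in $\Xc$,
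\begin{equation}
(\si f_r-1)^2\ge2\phi\cdot(\si f_r-1)-\phi^2.
\label{eqn:lin}
\end{equation}
Integrate, let $r\to\infty$ and take the supremum over $\phi$. This gives $\liminf L_{f_r}^{(r)}(\si_r)\ge L_f(\si)$ whenever $\si_r\to\si$. Thus $L_f\le1$ on the dense set, and everywhere by Fatou's lemma. Skorokhod's representation and Fatou's lemma give $\limsup\Gamma_{H_r}(f_r)\le\Gamma_H(f)$. All three assertions follow.\qed

An arbitrary predictor may treat neighboring sample eigenvectors differently. The main step is to show that it gains nothing by doing so.

\begin{lem}
\label{lem:red}
Let $H$ have finitely many atoms, all positive. Let $\beta=0$, and let $\Psi$ have Haar distributed eigenvectors and these atoms as eigenvalues, with proportions tending to $H$. For any sequence of safe predictors there is $f:\Xc\to[0,1/d]$ such that $L_f(\si)\le1$ at each atom and $\limsup E_\Psi[\PRIAL]\le\Gamma_H(f)$.
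\end{lem}

\pf Let $Y$ and $G$ have rows $y_i^\top$ and $g_i^\top$. Let $Y=\sum_i\sqrt{mx_i}\,u_iq_i^\top$ be the singular value decomposition. Let $f_i$ be the point of $[0,1/d]$ nearest to $u_i^\top Gq_i/\sqrt{mx_i}$.

Fix an eigenvalue $\si$ of $\Sigma$, with multiplicity $k_\si$ and eigenprojection $Q$. Put $O_i=E[q_i^\top Qq_i\mid Y]$. The posterior distribution is invariant under the reflection of each $q_i$, so $E[Q\mid Y]\ge\sum_iO_iq_iq_i^\top$. By (\ref{eqn:basic}),
\begin{equation}
1\ge\widehat L_\si:=\frac\si{mk_\si}E\|(G-Y/\si)Q\|_F^2\ge\frac1{\si k_\si}E\sum_ix_iO_i(\si f_i-1)^2,
\label{eqn:Lhat}
\end{equation}
and $E_\Psi[\PRIAL]=\sum_\si(k_\si/k)(d/\si)(1-\widehat L_\si)$.

Apply (\ref{eqn:spec}), with $Y$ in place of $Z$, to the $k_\si$ eigenvectors belonging to $\si$, and take conditional expectations. It follows that $m^{-1}\sum_iO_i\delta_{x_i}$ converges vaguely on $\Xc$, in probability, to $O(x)\mu(dx)$. Here $O(x)=\ga h\si/\{x|1+\si s(x)|^2\}$ and $h=\lim k_\si/k$. We strengthen this to
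\begin{equation}
m^{-1}\sum_{x_i\in I}|O_i-O(x_i)|\to0\quad\text{in probability, for every compact}\ I\subset\Xc.
\label{eqn:strong}
\end{equation}

The posterior density of the eigenvectors of $\Sigma$, with respect to Haar measure, is proportional to $\exp(-m\sum_ix_iq_i^\top\Sigma^{-1}q_i/2)$. Integration by parts along a rotation in the plane of $q_i$ and $q_j$ gives
$$
O_j-O_i=m(x_i-x_j)E[(q_i^\top Qq_j)(q_i^\top\Sigma^{-1}q_j)\mid Y].
$$
Since $\|Q\|_F\|\Sigma^{-1}\|_F\le k/d$, we obtain
\begin{equation}
\frac1{m^2}\sum_{i\ne j}\frac{|O_i-O_j|}{|x_i-x_j|}\le\frac k{md}.
\label{eqn:log}
\end{equation}
The kernel here is not integrable, and this excludes oscillation. Kernels of this kind are used for compactness by Ben Belgacem and Jabin (2013).

For small $\delta$, let $\bar O_i$ be the average of the $O_j$ with weights $|x_i-x_j|^{-1}$ over $\delta^2\le|x_i-x_j|\le\delta$. The density of $\mu$ is bounded below near $I$. Hence, with probability tending to one, the total weight is at least $bm\log(1/\delta)$ for all $x_i\in I$, where $b>0$ does not depend on $\delta$. By (\ref{eqn:log}),
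$$
m^{-1}\sum_{x_i\in I}|O_i-\bar O_i|\le\frac{k}{mdb\log(1/\delta)}.
$$
For fixed $\delta$, the kernel has bounded variation and the limiting measures have no atoms in $\Xc$. Therefore $\max_{x_i\in I}|\bar O_i-O(x_i)|$ is at most the modulus of continuity of $O$ at $\delta$, plus $o_p(1)$. Letting $\delta\to0$ proves (\ref{eqn:strong}). The convergence also holds in $L^1$, since the sums are bounded.

Pass to a subsequence that realizes $\limsup E_\Psi[\PRIAL]$ and along which $m^{-1}E\sum_if_i\delta_{x_i}$ converges vaguely on $\Xc$. The limit is $f(x)\mu(dx)$ with $0\le f\le1/d$, and $f$ does not depend on $\si$. Insert the inequality (\ref{eqn:lin}) for $f_i$ into (\ref{eqn:Lhat}), use (\ref{eqn:strong}), and take the supremum over $\phi$. This gives $1\ge\liminf\widehat L_\si\ge L_f(\si)$ for each atom.\qed

\noindent{\bf Proof of Theorem \ref{thm:gen}}.\ \
Choose $H_r\to H$ with finitely many positive atoms, among them the first $r$ positive rationals. For a sequence of safe predictors, Lemma \ref{lem:red} provides functions $f_r$, and Lemma \ref{lem:usc} gives $\limsup\Gamma_{H_r}(f_r)\le V(H)$. Let $r$ grow sufficiently slowly with $k$, and choose eigenvectors for which PRIAL does not exceed its average. Then $\Psi\Rightarrow H$ and $\limsup\PRIAL\le V(H)$. Hence $\Rc(H)\le V(H)$.

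\medskip
For the converse we verify (\ref{eqn:hyp}). Let $f$ attain (\ref{eqn:V}). For $x>0$ outside $\Xc$, let $f(x)$ be the point of $[0,1/d]$ nearest to $-s(x)$, and let $f(0)=0$. Then $f=1/\si$ on the set carrying the singular part of $\mu_\si$, so that
$$
\int(\si f-1)^2d\mu_\si=L_f(\si)\le1,\qquad\si\ge d.
$$
Choose $x_0$ beyond the support of $\mu$ such that $f=-s$ on $[x_0,\infty)$. Let ${\cal C}$ be the convex set of continuous functions $\phi:[0,\infty)\to[0,1/d]$ that agree with $f$ on $[x_0,\infty)$. For $\phi\in{\cal C}$, $x\phi(x)\to1$, so $F=\phi(\ga S)$ belongs to $\Fc$. By (\ref{eqn:ell}) and (\ref{eqn:spec}), $\ell_{F,H}(\psi)=\int(\si\phi-1)^2d\mu_\si$.

Equation (\ref{eqn:mp}) shows that $|s|$ is bounded away from zero on $(0,x_0]$. Hence there are $\si_0>d$ and $C_0$ such that $\si^2\mu_\si\le C_0\mu$ on $[0,x_0]$ for all $\si\ge\si_0$. For $N>0$ and a probability measure $\Lambda$ on $[d,\si_0]$, put
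$$
\Phi(\phi,\Lambda)=\iint(\si\phi-1)^2\,d\mu_\si\,\Lambda(d\si)+N\int(\phi-f)^2d\mu.
$$
This is convex and continuous in $\phi$, and affine and weakly continuous in $\Lambda$. For each $\Lambda$, Lusin's theorem gives $\inf_{\phi\in{\cal C}}\Phi\le1$. By the minimax theorem (Sion, 1958), some $\phi\in{\cal C}$ satisfies $\Phi(\phi,\Lambda)\le1+\eta$ for all $\Lambda$.

For this $\phi$, $\ell_{F,H}\le1+\eta$ when $\si\le\si_0$, and $\int(\phi-f)^2d\mu\le(1+\eta)/N$. If $N$ is large, the choice of $\si_0$ gives $\ell_{F,H}\le1+\eta$ also when $\si\ge\si_0$. By (\ref{eqn:avg}), the gain $d\iint(2\phi-\si\phi^2)\,d\mu_\si\,dH$ is then within $\eta$ of $\Gamma_H(f)$. Theorem \ref{thm:transfer} and Lemma \ref{lem:usc} complete the proof.\qed

Without the constraints, $\Gamma_H$ has the almost everywhere unique maximizer
\begin{equation}
f^*(x)=\frac{\int p_\si(x)\,dH}{\int\si p_\si(x)\,dH}=\frac{\ga-1}x-2\,{\rm Re}\,s(x),
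\label{eqn:fstar}
\end{equation}
where the second equality is checked below. This is the nonlinear shrinkage of the precision matrix found by Ledoit and P\'ech\'e (2011). We say that safety is {\it free} at $H$ if $\Rc(H)=\Gamma_H(f^*)$. By Theorem \ref{thm:het}, it is free at a point mass $\delta_\tau$, $\tau>0$, exactly when $\ga\le1$. General spectra behave differently.

\begin{thm}
\label{thm:free}
Assume {\rm (H1)-(H3)} with $J=1$, and consider compactly supported $H$.

{\rm (1)}\ If $\ga\le3-2\sqrt2=0.171\ldots$, safety is free at every $H$.

{\rm (2)}\ If $\ga\ge1$, safety is not free at any nondegenerate $H$.

{\rm (3)}\ If $\ga\ge0.53$, there is a two-point distribution $H$ at which safety is not free.
\end{thm}

\pf By Theorem \ref{thm:gen} and the uniqueness of $f^*$, safety is free if and only if $L_{f^*}(\si)\le1$ for all $\si\ge d$. For $x\in\Xc$, put $a_j=\ga|s|^2\int\si^j|1+\si s|^{-2}dH$. The imaginary parts of (\ref{eqn:mp}) and of its product with $s$ give $a_2=1$ and $a_1=x|s|^2$. Expanding $|1+\si s|^2$ gives $a_0+2a_1{\rm Re}\,s=(\ga-1)|s|^2$. Since $f^*=a_0/a_1$, this proves (\ref{eqn:fstar}). By the Cauchy-Schwarz inequality, $a_1^2\le a_0$, strictly unless $H$ is degenerate.

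For (1), these identities yield
$$
|f^*+s|^2=|s|^2\{1-(1-\ga)a_0/a_1^2\}\le\ga|s|^2.
$$
Therefore $|\si f^*-1|\le\sqrt\ga+(1+\sqrt\ga)|1+\si s|$. Since $\int p_\si\,dx\le1$ and $\int|1+\si s|^2p_\si\,dx=\mu(\Xc)=\ga$, we get $L_{f^*}(\si)^{1/2}\le(1+\sqrt\ga)^2-1\le1$.

For (2), Fatou's lemma gives
\begin{equation}
\liminf_{\si\to\infty}L_{f^*}(\si)\ge\int_\Xc\frac{a_0^2}{a_1^2}\frac{{\rm Im}\,s}{\pi|s|^2}dx
\ge\int_\Xc a_0\frac{{\rm Im}\,s}{\pi|s|^2}dx=\ga\iint p_\si\,dx\,dH=\ga.
\label{eqn:inf}
\end{equation}
The second inequality is strict for nondegenerate $H$.

For (3), rescale so that $d<1$. Put $\ga_1=1/9$ and $\ga_2=\ga-\ga_1$. Let $H$ give mass $\ga_1/\ga$ to $\si=K$ and mass $\ga_2/\ga$ to $\si=1$. We bound $L_{f^*}(4K/3)$ from below as $K\to\infty$, using two disjoint ranges of $x$. In both, the convergence of $s$ follows from Hurwitz's theorem as in Lemma \ref{lem:usc}. Let $s_{[c]}$ be the solution of (\ref{eqn:mp}) for $\ga=c$ and $\si\equiv1$. For it, (\ref{eqn:fstar}) equals one.

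In the first range, $Ks(Kx)\to s_{[\ga_1]}(x)$ and $Kf^*(Kx)\to1+\ga_2/x$. Let $\tilde\mu$ have Stieltjes transform $s_{[\ga_1]}/(1+bs_{[\ga_1]})$, where $b=4/3=1+\sqrt{\ga_1}$. The denominator vanishes only at the upper edge of the support, where $s_{[\ga_1]}$ has a square-root singularity. Thus $\tilde\mu$ is absolutely continuous. Expanding the transform at zero gives $\int x^{-1}d\tilde\mu=1/b$ and $\int x^{-2}d\tilde\mu=1/\{b^2(1-\ga_1)\}$. By Fatou's lemma, this range contributes in the limit at least
$$
\int(b-1+b\ga_2/x)^2d\tilde\mu=\ga_1+\frac23\ga_2+\frac98\ga_2^2.
$$

In the second range, $s((1-\ga_1)x)\to s_{[c]}(x)$ with $c=\ga_2/(1-\ga_1)$, and $f^*\to1$. By the last two equalities in (\ref{eqn:inf}) for a point mass, it contributes at least $(1-\ga_1)c=\ga_2$. Altogether,
$$
\liminf_{K\to\infty}L_{f^*}(4K/3)\ge\ga+\frac23\Big(\ga-\frac19\Big)+\frac98\Big(\ga-\frac19\Big)^2.
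$$
The right side increases with $\ga$ and exceeds $1.006$ at $\ga=0.53$.\qed

We do not know for which $\ga$ between $3-2\sqrt2$ and $0.53$ safety is free at every spectrum. For unequal sampling variances together with a nondegenerate spectrum, Theorem \ref{thm:transfer} still provides safe predictors, but we have no matching bound.

\section{Numerical Illustration}
\label{sec:num}

The simulations of Ito and Kubokawa (2018) use five groups of equal size. The sampling variances are $(0.7,0.6,0.5,0.4,0.3)$ in pattern (a) and $(2.0,0.6,0.5,0.4,0.2)$ in pattern (b). We take $H=\delta_{0.5}$, which is the limiting spectrum of an equicorrelation matrix with unit variances and correlation $0.5$. Table \ref{tab:crit} gives the critical ratio $k_a^*/m$ for a target area in each group. The entries are evaluations of (\ref{eqn:crit}) and involve no simulation.

\begin{table}[htbp]
\caption{Largest limiting ratio $k/m$ at which a safe predictor keeps the Bayes gain, for $\tau=0.5$}
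\label{tab:crit}
\begin{center}
\begin{tabular}{cccccc}
\hline
 & $G_1$ & $G_2$ & $G_3$ & $G_4$ & $G_5$\\
\hline
Pattern (a) & 1.22 & 1.12 & 1.02 & 0.86 & 0.68\\
Pattern (b) & 2.42 & 1.07 & 0.97 & 0.84 & 0.52\\
\hline
\end{tabular}
\end{center}
\end{table}

Pattern (b) shows all three cases of the infimum. For $G_1$ and $G_2$ it is approached as $t\to\infty$, so the obstacle is a very strong factor. For $G_5$ it is approached as $t\to0$, where the factor is barely visible. For $G_3$ and $G_4$ it is attained at an intermediate strength. The noisiest areas can afford almost five times as many characteristics as the most precise ones. Our limits make no numerical prediction for $k=2$ or $3$. They show that, when $k$ is proportional to $m$, the precise areas are at a disadvantage under every safe predictor.

\end{document}
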